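# Horizon-Free Planning with Submodular Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes (MDPs) whose objective is a monotone submodular function of the trajectory. The known approximation ratios for general objectives grow with the horizon. We show that this dependence can be replaced by a property of a single step of the dynamics. Let $C$ be the pushforward coverability of the transitions, which is at most their rank and hence at most the number of states per level. We give an $O(C\log^2(2C))$-approximation to the best history-dependent policy, in polynomial time for every fixed $C$. The ratio does not otherwise depend on the horizon or on the numbers of states and actions. We also prove an unconditional $\Omega(C)$ lower bound in the value oracle model, even for deterministic MDPs with two actions. This determines the approximability of submodular planning, up to logarithmic factors, in terms of coverability, rank, and states per level.

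## 1 Introduction

Many planning tasks reward coverage or information, so the value of a step depends on what the other steps collect. Wang et al. (2020) modeled such tasks as *submodular MDPs* and gave an $O(H)$-approximation, where $H$ is the horizon. Rohwedder and Zenklusen (2026) improved the ratio to $O(\log H)$ in quasi-polynomial time. Wang et al. also observed that submodular maximization under a cardinality constraint is a submodular MDP with one state per level. That problem has a constant-factor approximation for every horizon.

To see what lies between these results, consider a device that takes one measurement per step. If its choices never restrict one another, the greedy algorithm collects a constant fraction of the best possible information. Now give the device a few internal modes, such as battery levels, which change randomly in response to its choices. Let it also observe a signal whose distribution depends on its mode. The number of modes stays fixed as the deployment gets longer. Yet we know of no guarantee for general objectives and dynamics that stays bounded, even with two modes.

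This paper addresses the following question: does a long horizon by itself make submodular planning hard to approximate, and if not, what determines the achievable ratio?

**Our Contributions.** We answer in terms of the pushforward coverability $C$ (Definition 1). In the example, $C$ is at most the number of modes, however many signals there are.

- We give an $O(C\log^2(2C))$-approximation for arbitrary stochastic transitions and monotone submodular objectives (Theorem 1). It takes time $N^{O(C)}$ on inputs of size $N$. In particular, MDPs of bounded rank have a polynomial-time constant-factor approximation.
- With at most $w$ states per level, we obtain the ratio $O(w\log(2w))$ (Theorem 2).
- Polynomially many value queries cannot achieve a ratio better than $\Omega(w)$ with $w$ states per level (Theorem 3). Hence the linear dependence on $C$, or on the rank, is necessary.

Earlier recursive algorithms cut a trajectory at fixed times, so their depth or their loss per round grows with $H$. We cut it whenever it visits a state that is likely under the current plan. There may be arbitrarily many cuts, but a small pool of sampled trajectories accounts for the overlap among all the pieces. Each piece avoids the likely states, which reduces the remaining coverability at every level at once. The recursion can therefore stop after $O(C)$ rounds. A random threshold for "likely" keeps the loss per round polylogarithmic in $C$.

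### 1.1 Related Work

**Submodular MDPs.** Prajapat et al. (2024) showed that general submodular MDPs have no constant-factor approximation under a standard complexity assumption. They and De Santi et al. (2024) gave guarantees for restricted cases, such as objectives of bounded curvature. The closest work is that of Rohwedder and Zenklusen (2026), who obtain ratio $O(\log H)$ in time $N^{O(\log H)}$ and ratio $O(H^\epsilon)$ in time $N^{O(1/\epsilon)}$. We take three ideas from them: recursive rounding that preserves marginals, sampling the past conditioned on the start of a piece, and using random linear upper bounds as cutting planes. Our decomposition and its analysis are new.

**Submodular Optimization.** The deterministic problem is a form of submodular orienteering. Chekuri and Pál (2005) introduced recursive greedy for it and obtained a logarithmic ratio in quasi-polynomial time. Following progress by Rohwedder (2026), Belgi and Nutov (2026) achieved a logarithmic ratio in polynomial time. These ratios also grow with the horizon. Our lower bound combines the recursive loss in the group Steiner constructions of Halperin et al. (2007) with the hiding technique of Mirrokni et al. (2008). It also uses the standard simulation of a shallow formula by a narrow branching program.

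**Other Related Work.** Jiang and Agarwal (2018) asked whether the sample complexity of reinforcement learning must depend on the horizon, and Li et al. (2021) showed that it need not. We ask the analogous question for approximation ratios. Our parameter comes from work on function approximation (Xie and Jiang, 2021; Amortila et al., 2024). Decompositions with bounded depth and unbounded branching also appear in the factorization forests of Simon (1990), although we do not use that theorem.

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$. For a vector $x$ and an index set $T$, let $x(T)$ be the sum of the entries in $T$. For a set function $g$, let $g_Z(T)=g(T\cup Z)-g(Z)$. We call $g$ an *objective* if $g(\emptyset)=0$ and $g$ is monotone and submodular, that is, $g_Z(T)\ge g_{Z'}(T)\ge0$ whenever $Z\subseteq Z'$. Objectives are subadditive, and $g_Z$ is an objective whenever $g$ is.

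### 2.1 Submodular MDPs

A submodular MDP is a tuple $(\mathcal S,\mathcal A,H,\mathcal P,f)$ with $H\ge2$. The finite state space is partitioned into levels $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Let $h(s)$ be the level of $s$, and let $X_h=X\cap\mathcal S_h$ for $X\subseteq\mathcal S$. Write $\mathcal E=\mathcal S\times\mathcal A$. Playing a pair $e\in\mathcal E$ at level $h<H$ leads to $s\in\mathcal S_{h+1}$ with probability $\mathcal P(s\mid e)$. We delete unreachable states.

The function $f$ is an objective on $\mathcal E$, given by a value oracle. Adding a nonnegative constant to $f$ preserves all our guarantees. Policies may be randomized and may use the whole history. Let $f(\pi)$ be the expected value of the set of pairs played by $\pi$, and let $\mathrm{OPT}=\max_\pi f(\pi)$.

The transition probabilities are given as rational numbers. The size $N$ includes their encoding and the bit length of the oracle's answers. We assume exact sampling from finite rational distributions.

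**Definition 1 (Pushforward Coverability).** For $s\ne s_1$, let $\nu(s)=\max_{e}\mathcal P(s\mid e)$. The *pushforward coverability* is $C=\max_{h\ge2}\nu(\mathcal S_h)$.

### 2.2 Special Cases

**Few States.** If each level has at most $w$ states, then $1\le C\le w$. Cardinality constraints have $C=1$.

**Low Rank.** Suppose the transition matrix of each level has rank at most $d$, as in a linear MDP of dimension $d$. Choose a basis of maximum volume among its rows, which is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Thus $\nu$ is bounded by the sum of the basis rows, and $C\le d$.

**Smooth Transitions.** If each level has a distribution $\mu_h$ with $\mathcal P(s\mid e)\le B\mu_h(s)$ for all $e$ and all $s\in\mathcal S_h$, then $C\le B$.

None of these conditions requires the process to mix.

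## 3 Recursive Planning for Submodular MDPs

We first define the subproblems of the recursion and two ways to split them. We then assemble the algorithm. All proofs are in Appendix A. Throughout, let

$$\bar k=\lceil16C\rceil+3,\qquad \delta=\frac1{4\bar k},\qquad \eta=\frac1{\bar k},\qquad D=\lceil\log_2(4C)\rceil .$$

### 3.1 Tasks and Certificates

A *task* $I=(v,X)$ consists of a state $v$ and a set $X$ of allowed states at later levels. A *run* of $I$ starts at $v$ and continues while the next state lies in $X$. We identify the run with the set of pairs it plays.

The *flow* $x^\pi\in\mathbb R^{\mathcal E}$ of a policy $\pi$ for $I$ records the probability of playing each pair. Write $x(s)=\sum_a x(s,a)$ and $(x\mathcal P)(s)=\sum_e x(e)\mathcal P(s\mid e)$. The flows form the polytope

$$\mathcal F(I)=\{x\ge0:\ x(v)=1,\quad x(s)=(x\mathcal P)(s)\text{ for }s\in X,\quad x(s)=0\text{ for all other }s\}.$$

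Indeed, $x\in\mathcal F(I)$ is the flow of the Markov policy that plays $a$ at $s$ with probability $x(s,a)/x(s)$. We call $(I,x)$ *steady* if $x(X_h)\ge1/2$ whenever $X_h\ne\emptyset$.

The recursion will bound the value of all competing policies by a linear function of their flows. This bound may ignore a small random part of each run.

**Definition 2 (Certificate).** Let $\varepsilon:[H]\to\mathbb R_+$. An *$\varepsilon$-thinning* maps each run $O$ to a random subset $O'\subseteq O$, deleting its level-$h$ pair with probability at most $\varepsilon(h)$. A linear function $\ell$ is an *$\varepsilon$-certificate* for $(I,g)$ if every policy $\sigma$ for $I$ has an $\varepsilon$-thinning such that $\mathbb E_{O\sim\sigma}[g(O')]\le\ell(x^\sigma)$.

Certificates are nonnegative on $\mathcal F(I)$. A convex combination of certificates is a certificate for the same combination of their deletion probabilities. With $k$ rounds of recursion, we will achieve

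$$\varepsilon^I_k(h)=\begin{cases}k\delta,&h=h(v),\\[2pt] k\delta+\dfrac{4\nu(X_h)+1}{k+1},&h>h(v).\end{cases}$$

**Definition 3 (Planner).** An *$(\alpha,k)$-planner* receives a task $I$, a flow $x\in\mathcal F(I)$ and an objective $g$. It always returns a policy $\pi$ with $x^\pi=x$ and an $\varepsilon_k^I$-certificate $\ell$ for $(I,g)$. With probability at least $1-p$ it *succeeds*, meaning that $\ell(x)\le\alpha\,g(\pi)$.

Here $p$ is an inverse polynomial in $N$, fixed in Appendix A. The returned policy may do further randomized planning as it runs, and $g(\pi)$ averages over that randomness too.

### 3.2 Splitting a Task

A *splitting* of $I=(v,X)$ is a family of subtasks $I_j=(v_j,X^j)$ with $v_j\in X\cup\{v\}$ and $X^j\subseteq X$. Consider tuples $z=(z_j)_j$ with $z_j=\lambda_jx_j$, where $x_j\in\mathcal F(I_j)$ and $\lambda_j=z_j(v_j)\ge0$. These tuples, subject to any extra constraints below, form a polyhedral cone $\mathcal K$. A *plan for $x$* is a tuple $z\in\mathcal K$ with $\sum_jz_j=x$.

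**Time splitting.** There is a subtask $j=(u,t)$ for each $u\in X\cup\{v\}$ and $h(u)\le t\le H$. It starts at $u$ and allows the states of $X$ at levels $h(u)+1,\dots,t$. With $X_{H+1}=\emptyset$, we require

$$z_j(\mathcal S_t)\ge\lambda_j/2,\qquad (z_j\mathcal P)(X_{t+1})\le\lambda_j/2.\tag{1}$$

Survival probabilities are nonincreasing, so the first inequality makes $(I_j,x_j)$ steady when $\lambda_j>0$. The second says that another piece follows with probability at most $1/2$.

**Pivot splitting.** Given $x\in\mathcal F(I)$ and $i\in[D]$, define the set of *pivots*

$$R_i=\{u\in X:\ x(u)\ge2^{-i}\nu(u)\}.$$

There is one subtask for each $u\in R_i\cup\{v\}$. It starts at $u$ and allows the later states of $X\setminus R_i$. There are no extra constraints.

**Executing a plan.** Given a planner for the subtasks, a plan $z$ defines a policy $\pi_z$ as follows. Suppose a piece must begin at $s$, and let $Z$ be the set of pairs played so far. Choose $j$ with $v_j=s$, with probability proportional to $\lambda_j$. Call the planner on $(I_j,x_j,g_Z)$ and follow the returned policy. If that run ends by entering a state of $X$, begin another piece there.

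Let $Z_j$ denote the past of $\pi_z$ conditioned on starting subtask $j$, and let $\pi_j$ be the policy returned for this past.

**Lemma 1.** *Both splittings have the following properties.*

1. *The run of any policy $\sigma$ for $I$ can be cut into pieces labeled by subtasks. Conditioned on occurring, piece $j$ is a run of some policy $\sigma_j$ for $I_j$. The vectors $z_j^\sigma=\Pr[j\text{ occurs}]\,x^{\sigma_j}$ form a plan for $x^\sigma$.*
2. *If $z$ is a plan for $x$, then $\pi_z$ starts subtask $j$ with probability $\lambda_j$ and has flow $x$. Moreover,*
$$g(\pi_z)=\sum_j\lambda_j\,\mathbb E[g_{Z_j}(\pi_j)].\tag{2}$$

Call a linear function $L$ of plans an *$\varepsilon$-bound* if it is nonnegative on $\mathcal K$ and every policy $\sigma$ has an $\varepsilon$-thinning with $\mathbb E[g(O')]\le L(z^\sigma)$. The next two lemmas show that the loss from a splitting does not depend on the number of pieces.

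**Lemma 2.** *Use the time splitting with an $(\alpha,k)$-planner for steady inputs. Given a plan $z$, we can draw an $\varepsilon_k^I$-bound $L$ such that, with probability at least $\eta/4$,*
$$L(z)\le(1+\eta)(\alpha+2)\,g(\pi_z).$$

**Lemma 3.** *Use the $i$-th pivot splitting with an $(\alpha,k-1)$-planner. Let $K_i=2^i\lceil\ln(2/\delta)\rceil$. Let $\varepsilon^{(i)}(h(v))=k\delta$, and for $h>h(v)$ let*
$$\varepsilon^{(i)}(h)=k\delta+\frac{4\nu(X_h\setminus R_i)+1}{k}.$$
*Given a plan $z$ for $x$, we can draw an $\varepsilon^{(i)}$-bound $L$ such that, with probability at least $\eta/4$,*
$$L(z)\le(1+\eta)(\alpha+K_i)\,g(\pi_z).$$

A small $i$ is cheap, but it removes nothing from a level where the flow is spread out. Always taking $i=D$ would cost about $C$ in each of $O(C)$ rounds. We therefore average over $i$, with weights $q_i=2^{-i}$ for $i<D$ and $q_D=2^{1-D}$.

**Lemma 4.** *We have $\sum_iq_i=1$ and $\sum_iq_i2^i=D+1$. If $(I,x)$ is steady and $X_h\ne\emptyset$, then $\sum_iq_i\,\nu(X_h\cap R_i)\ge1/4$.*

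### 3.3 Efficient Implementation

The bounds above are drawn for one plan at a time. We search over plans with a variant of the level method of Lemaréchal et al. (1995).

**Lemma 5.** *Let $\mathcal Q=\{z\in\mathbb R^m:z\ge0,\ Bz=b\}$ be a nonempty polytope. Suppose an oracle answers each query in $\mathcal Q$ with a linear function that is nonnegative on $\mathcal Q$. We can make at most $m^3/\eta^2+1$ queries $z^{(n)}$, with answers $L_n$, such that*
$$\max_{z\in\mathcal Q}\min_nL_n(z)\le(1+\eta)^2\max_nL_n(z^{(n)}).$$

We put our polytopes in this form by adding slack variables. When $\mathcal Q$ is the set of plans for $x$, the left side is the value of a linear program. Its dual gives convex weights $\mu_n$ and a linear function $\ell$ with

$$\sum_n\mu_nL_n(z)\le\ell\Big(\sum_jz_j\Big)\ \text{ for all }z\in\mathcal K,\qquad \ell(x)=\max_{z\in\mathcal Q}\min_nL_n(z).\tag{3}$$

Figure 1 gives the algorithm. Its repetition count $r$ is polynomial in $N$ and is fixed in Appendix A. Set $\alpha_0=1$ and

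$$\beta_k=(1+\eta)^3\Big(\alpha_{k-1}+\sum_iq_iK_i\Big),\qquad\alpha_k=(1+\eta)^3(\beta_k+2).$$

> **$\mathsf{Solve}$**, given $(I,x,g)$, a splitting, and a planner for its subtasks:
>
> 1. Apply Lemma 5 to the plans for $x$. To answer a query $z$, draw $r$ independent bounds from Lemma 2 or 3 and use the one that is smallest at $z$.
> 2. Return $\pi_{z^{(n)}}$ for the $n$ maximizing $L_n(z^{(n)})$, together with $\ell$ from (3).
>
> **$\mathsf{Plan}_0(I,x,g)$:** Return the Markov policy of $x$ and $\ell(y)=\sum_ay(v,a)\,g(\{(v,a)\})$.
>
> **$\mathsf{Plan}_k(I,x,g)$**, for $k\ge1$: Run $\mathsf{Solve}$ with the time splitting and $\mathsf{Pivot}_k$.
>
> **$\mathsf{Pivot}_k(I,x,g)$**, for steady $(I,x)$:
>
> 1. For each $i\in[D]$, run $\mathsf{Solve}$ with the $i$-th pivot splitting and $\mathsf{Plan}_{k-1}$, obtaining $(\pi^{(i)},\ell^{(i)})$.
> 2. Return $\pi^{(i)}$ for the $i$ maximizing $\ell^{(i)}(x)/(\alpha_{k-1}+K_i)$, together with $\sum_iq_i\ell^{(i)}$.
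>
> **Main algorithm:** Let $I_0=(s_1,\mathcal S\setminus\{s_1\})$. Apply Lemma 5 to $\mathcal F(I_0)$, answering each query $x$ with the certificate $\ell$ from $\mathsf{Plan}_{\bar k}(I_0,x,f)$. Output the policy from the call with the largest $\ell(x)$.

*Figure 1: Recursive planning for submodular MDPs.*

**Lemma 6.** *For $0\le k\le\bar k$, $\mathsf{Plan}_k$ is an $(\alpha_k,k)$-planner. For $1\le k\le\bar k$, $\mathsf{Pivot}_k$ is a $(\beta_k,k)$-planner on steady inputs.*

Since $\varepsilon^{I_0}_{\bar k}\le1/2$, the final certificates retain half the value of every policy. This gives our main result.

**Theorem 1.** *The algorithm runs in time $N^{O(C)}$. With probability at least $0.99$, it returns a policy $\pi$ with*
$$f(\pi)\ge\frac{\mathrm{OPT}}{O(C\log^2(2C))}.$$
*Executing $\pi$ takes time $N^{O(C)}$ per episode. If the input also includes feasible linear constraints on the flow, then $\pi$ satisfies them exactly and achieves this ratio against the best policy that satisfies them.*

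For example, expected budgets and lower bounds on expected additive rewards can be imposed without any violation.

### 3.4 MDPs with Few States

With few states per level, each pivot can have its own sampled past. This saves a logarithmic factor.

**Theorem 2.** *If every level has at most $w$ states, then Theorem 1 holds with ratio $O(w\log(2w))$ and time $N^{O(w)}$.*

The continuous greedy algorithm of Wang et al. (2020) has no horizon-free guarantee even for $w=3$. To see this, we spread an example of Rohwedder and Zenklusen (2026) over time. Take $B+1$ consecutive blocks of $B$ steps. Three states per level (waiting, inside, finished) let the agent traverse at most one block. In each of the first $B$ blocks, all $B$ pairs cover a single unit-value element specific to that block. The pairs of the last block have additive value $1/3$ each.

If continuous greedy has put mass $y$ on one of the first $B$ blocks, the total gradient along that block is $B(1-y)^{B-1}$. Some such block always has $y\le1/B$, and so has gradient at least $B/e>B/3$. With exact gradients, the last block is never chosen. The algorithm obtains value $1$, while $\mathrm{OPT}\ge B/3=\Omega(\sqrt H)$.

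## 4 Lower Bound

We now show that the ratio must grow linearly with the number of states per level, and hence with the rank and the coverability.

**Theorem 3.** *Let $k,m\ge1$ be integers and $H=(12km)^k$. There is a deterministic MDP with horizon $H$, two actions and at most $2k$ states per level, and a distribution over objectives, such that $\mathrm{OPT}\ge1/2$ for every objective in its support. Any randomized algorithm that makes at most $Q$ value queries during planning and execution obtains expected value at most*
$$\frac4{k+4}+(Q+1)\,H\,e^{-m/(8k^2)}.$$

Fix $k$ and let $m$ grow. For polynomial $Q$ the second term vanishes, so the ratio is at least $(k+4)/8-o(1)$, although $C\le2k$. The same conclusion holds against any fixed quasi-polynomial query bound when $k$ grows and $m$ is a sufficiently large power of $k$. Thus the linear lower bound persists up to $C=\Theta(\log H/\log\log H)$, close to where the $O(\log H)$ ratio of Rohwedder and Zenklusen takes over.

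## 5 Conclusion

For bounded pushforward coverability $C$, the best polynomial-time ratio for submodular planning is linear in $C$ up to logarithmic factors, whatever the horizon. The constant-factor approximability of cardinality constraints thus extends to all MDPs of bounded rank. Our running time is polynomial only for fixed $C$, and the algorithm reads the full transition table. It remains open to obtain a horizon-free ratio polynomial in $C$ with a fixed exponent in the running time, or with only simulator access to a large state space.

## A Missing Proofs

All polytopes used by the algorithm have dimension polynomial in $N$. Let $M=\mathrm{poly}(N)$ bound the number of queries in any application of Lemma 5. Set

$$J=\Big\lceil\frac2{\delta^2}\ln\frac{8|\mathcal S|}\eta\Big\rceil,\qquad p=\min\Big\{\frac\eta{8|\mathcal S|(H+J)},\ \frac1{100M}\Big\},\qquad r=\Big\lceil\frac4\eta\ln\frac{DM}p\Big\rceil.$$

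We will use the following form of Markov's inequality. For every nonnegative random variable $W$,

$$\Pr\big[W\le(1+\eta)\,\mathbb E W\big]\ge\frac\eta{1+\eta}\ge\frac\eta2.\tag{4}$$

### A.1 Proof of Lemma 1

For the pivot splitting, cut the run of $\sigma$ just before each pivot. For the time splitting, suppose a piece begins at $u$. Label it $(u,t)$, where $t$ is the last level that the run reaches with conditional probability at least $1/2$, given the history so far.

In both cases a label occurs at most once and is determined when its piece begins. Conditioned on occurring, piece $j$ is therefore a run of the policy $\sigma_j$ that privately samples the earlier history from its conditional law and then follows $\sigma$. The pieces partition the run, so $\sum_jz^\sigma_j=x^\sigma$. In the time splitting, the normalized inequalities (1) hold for each history that produces label $j$, and they are preserved by averaging. This proves the first part.

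For the second part, fix $s\in X$. The flow equations for $I$ and for the subtasks give

$$\sum_j(z_j\mathcal P)(s)=x(s)=\sum_{j:\,v_j=s}\lambda_j+\sum_{j:\,s\in X^j}(z_j\mathcal P)(s).$$

Hence

$$\sum_{j:\,v_j=s}\lambda_j=\sum_{j:\,s\notin X^j}(z_j\mathcal P)(s).\tag{5}$$

Also $\sum_{j:v_j=v}\lambda_j=1$. Once subtask $j$ starts, its flow is $x_j$ regardless of the past and of the planner's coins. By induction on levels, the right side of (5) is the probability that a new piece begins at $s$. Thus $j$ starts with probability $\lambda_j$, and $\pi_z$ has flow $\sum_jz_j=x$. Equation (2) follows by writing the value of a run as the sum of the marginal values of its successive pieces. ∎

### A.2 Proof of Lemma 2

For each $j$ with $\lambda_j>0$, sample $Z_j$ and call the planner on $(I_j,x_j,g_{Z_j})$, obtaining $(\pi_j,\ell_j)$. Section A.7 shows how to sample $Z_j$ efficiently. If $\lambda_j=0$, take $Z_j=\emptyset$ and $\ell_j(y)=g(\mathcal E)\,y(v_j)$, which is a certificate with no deletions. Define

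$$L(z')=\sum_j\Big(g(Z_j)\,z'_j(v_j)+\ell_j(z'_j)\Big).$$

**Validity.** The function $L$ is nonnegative on $\mathcal K$. Fix the sampled objects and a policy $\sigma$. Cut its run as in Lemma 1. Thin piece $j$ to $O'_j$ using the thinning that $\ell_j$ provides for $\sigma_j$, and let $O'$ be the union of these sets. Since $X^j\subseteq X$, this is an $\varepsilon_k^I$-thinning. By subadditivity and monotonicity,

$$g(O')\le\sum_{j\text{ occurs}}\big(g(Z_j)+g_{Z_j}(O'_j)\big).$$

Taking expectations gives $\mathbb E[g(O')]\le L(z^\sigma)$.

**Value at $z$.** The quantity $\sum_j\lambda_j\mathbb E[g(Z_j)]$ is the expected sum, over the pieces of $\pi_z$, of the value collected before the piece. It counts the marginal value of each piece once for every later piece. By (1), each piece has a successor with probability at most $1/2$, given the history at its start. So, given the history through the end of any piece, the expected number of later pieces is at most $1+\frac12+\frac14+\dots=2$. Therefore

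$$\sum_j\lambda_j\mathbb E[g(Z_j)]\le2g(\pi_z).$$

Let $W=\sum_{j:\lambda_j>0}\lambda_j\big(g(Z_j)+\alpha g_{Z_j}(\pi_j)\big)$. By (2), $\mathbb EW\le(\alpha+2)g(\pi_z)$. If all the calls that produced the $\ell_j$ succeed, then $L(z)\le W$. There are at most $|\mathcal S|H$ such calls, so one of them fails with probability at most $\eta/8$. Now apply (4). ∎

### A.3 Proof of Lemma 3

Index the subtasks by their starting states. Every visit to a pivot $u$ starts subtask $u$, so $\lambda_u=x(u)$.

**One pool.** Simulate $K_i$ independent runs of $\pi_z$, and let $U$ be their union. By subadditivity, $\mathbb E[g(U)]\le K_ig(\pi_z)$.

Each pivot $u$ examines these runs in order. If a run plays $e$ at level $h(u)-1$, then $u$ accepts it with probability $\mathcal P(u\mid e)/\nu(u)$. A run that ended earlier is rejected. Call $u$ *served* if it accepts some run. In that case, let $Z_u\subseteq U$ be the part of the first accepted run before level $h(u)$. The state $v$ is always served, with $Z_v=\emptyset$.

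A given run is accepted with probability $x(u)/\nu(u)\ge2^{-i}$. So $u$ is unserved with probability at most $(1-2^{-i})^{K_i}\le\delta/2$. Acceptance weights each prefix in proportion to its probability of moving to $u$. Conditioned on being served, $Z_u$ therefore has exactly the law of the past of $\pi_z$ given a visit to $u$.

For each served $u$, call the planner on $(I_u,x_u,g_{Z_u})$, obtaining $(\pi_u,\ell_u)$. Define

$$\hat L(z')=g(U)\,z'_v(v)+\sum_{u\text{ served}}\ell_u(z'_u),\qquad \hat W=g(U)+\alpha\sum_{u\text{ served}}\lambda_u\,g_{Z_u}(\pi_u).$$

By (2), $\mathbb E\hat W\le(K_i+\alpha)g(\pi_z)$. If these calls succeed, then $\hat L(z)\le\hat W$.

Now fix the pool and a policy $\sigma$. Delete every piece of its run that starts at an unserved state. Thin each other piece to $O'_u$ using $\ell_u$, and let $O'$ be the union. Since $Z_u\subseteq U$,

$$g(O')\le g(U)+\sum_ug_U(O'_u)\le g(U)+\sum_ug_{Z_u}(O'_u),$$

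where the sums range over the served pieces that occur. Thus $\mathbb E[g(O')]\le\hat L(z^\sigma)$. The value $g(U)$ is paid only once, however many pieces there are.

**Averaging pools.** Draw $J$ independent pools. If every pivot is unserved in at most $\delta J$ of them, let $L$ be the average of their functions $\hat L$. Otherwise let $L(z')=g(\mathcal E)\,z'_v(v)$, which is a bound with no deletions. In both cases $L$ is nonnegative on $\mathcal K$.

In the first case, thin a run according to a uniformly random pool. Each piece is deleted entirely with probability at most $\delta$. If it is retained, its own thinning deletes its first pair with probability at most $(k-1)\delta$. It deletes any other pair, at level $h$, with probability at most $(k-1)\delta+(4\nu(X_h\setminus R_i)+1)/k$. Hence $L$ is an $\varepsilon^{(i)}$-bound.

By Hoeffding's inequality, the second case has probability at most $|\mathcal S|e^{-J\delta^2/2}\le\eta/8$. At most $J|\mathcal S|$ calls produce the functions $\ell_u$, and one of them fails with probability at most $\eta/8$. Apply (4) to the average of the variables $\hat W$. The required inequality holds with probability at least $\eta/2-\eta/8-\eta/8=\eta/4$. ∎

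### A.4 Proof of Lemma 4

The two identities follow from the definition of $q_i$. We also have $\sum_{i\ge a}q_i=2^{1-a}$ for $a\in[D]$.

For $u\in X$, let $b_u=x(u)/\nu(u)$. Each level carries flow at most one, so $b_u\le1$. If $b_u\ge2^{-D}$, take the least $a\in[D]$ with $2^{-a}\le b_u$. Then $\sum_{i:u\in R_i}q_i=2^{1-a}\ge b_u$. For every $u$, this sum is therefore at least $b_u-2^{-D}$. It follows that

$$\sum_iq_i\,\nu(X_h\cap R_i)\ge\sum_{u\in X_h}\nu(u)(b_u-2^{-D})\ge x(X_h)-2^{-D}C\ge\frac12-\frac14.\qquad∎$$

### A.5 Proof of Lemma 5

Discard the coordinates that vanish on $\mathcal Q$, and scale each remaining coordinate to have maximum one. For each of them choose a maximizing vertex, and let $z^\circ$ be the average of these vertices. Every coordinate of $z^\circ$ is at least $1/m$.

Start with $\mathcal Q_1=\mathcal Q$. While $\mathcal Q_n$ is nonempty, let $y_n$ be its point of minimum Euclidean norm, and query

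$$z^{(n)}=\frac{y_n+\eta z^\circ}{1+\eta}.$$

If $L_n(z^\circ)=0$, then $L_n$ vanishes on $\mathcal Q$, because $z^\circ$ is in the relative interior. The claim then holds and we stop. Otherwise choose

$$\tau_n\in\big((1+\eta)L_n(z^{(n)}),\ (1+\eta)^2L_n(z^{(n)})\big]$$

and set $\mathcal Q_{n+1}=\{z\in\mathcal Q_n:L_n(z)\ge\tau_n\}$. The interval has length at least $\eta^2L_n(z^\circ)$, so we can take $\tau_n$ to be an integer multiple of that number. This bounds its bit length in terms of $\mathcal Q$, $L_n$ and $\eta$ alone.

Suppose $y\in\mathcal Q$ and $\|y-y_n\|\le\eta/m$. Then $z^\circ+(y_n-y)/\eta\in\mathcal Q$, and nonnegativity of $L_n$ at this point gives

$$L_n(y)\le L_n(y_n)+\eta L_n(z^\circ)=(1+\eta)L_n(z^{(n)})<\tau_n.$$

Thus $\|y_{n+1}-y_n\|>\eta/m$. Since $y_n$ has minimum norm in the convex set $\mathcal Q_n$, which contains $y_{n+1}$,

$$\|y_{n+1}\|^2\ge\|y_n\|^2+\|y_{n+1}-y_n\|^2>\|y_n\|^2+\eta^2/m^2.$$

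All points of $\mathcal Q$ have squared norm at most $m$. So the polytope becomes empty after at most $m^3/\eta^2+1$ queries. Every $z\in\mathcal Q$ then satisfies $L_n(z)<\tau_n$ for some $n$, which proves the claim. ∎

### A.6 Proof of Lemma 6

We first analyze $\mathsf{Solve}$. By Lemma 1, a plan for $x$ exists and the returned policy has flow $x$. If every $L_n$ is an $\varepsilon$-bound, then (3) gives $\ell(x^\sigma)\ge\sum_n\mu_nL_n(z^\sigma)$ for every $\sigma$. Mixing the corresponding thinnings with weights $\mu_n$ shows that $\ell$ is an $\varepsilon$-certificate.

Let $\omega=2$ for the time splitting and $\omega=K_i$ for the $i$-th pivot splitting. For each query, all $r$ draws violate the inequality of Lemma 2 or 3 with probability at most $(1-\eta/4)^r\le p/(DM)$. By Lemma 5 and (3), except with probability $p/D$, the output satisfies

$$\ell(x)\le(1+\eta)^2\max_nL_n(z^{(n)})\le(1+\eta)^3(\alpha+\omega)\,g(\pi).\tag{6}$$

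We now use induction on $k$. For $\mathsf{Plan}_0$, keep only the first pair of a run. This is an $\varepsilon_0^I$-thinning, because $\varepsilon_0^I(h)\ge1$ at later levels. Monotonicity gives $\ell(x)\le g(\pi)$.

Suppose the claim holds for $\mathsf{Plan}_{k-1}$, and consider $\mathsf{Pivot}_k$. Its certificate deletes the first pair with probability at most $k\delta$. Any other pair lies at a level with $X_h\ne\emptyset$. By Lemma 4, it is deleted with probability at most

$$\sum_iq_i\,\varepsilon^{(i)}(h)\le k\delta+\frac{4\nu(X_h)}k.$$

If $4\nu(X_h)\le k$, this is at most $\varepsilon_k^I(h)$. Otherwise $\varepsilon_k^I(h)>1$. In both cases we have an $\varepsilon_k^I$-certificate.

With probability at least $1-p$, inequality (6) holds for all $D$ calls to $\mathsf{Solve}$. Let $\pi$ be the selected policy. By the selection rule,

$$\ell^{(i)}(x)\le(1+\eta)^3(\alpha_{k-1}+K_i)\,g(\pi)\quad\text{for every }i.$$

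Averaging with weights $q_i$ gives $\ell(x)\le\beta_kg(\pi)$.

Finally, the time splitting calls $\mathsf{Pivot}_k$ only on steady inputs. Lemma 2 and (6) then show that $\mathsf{Plan}_k$ is an $(\alpha_k,k)$-planner. ∎

### A.7 Proof of Theorem 1

**Approximation ratio.** By the choice of $\bar k$ and $\delta$,

$$\varepsilon_{\bar k}^{I_0}(h)\le\bar k\delta+\frac{4C+1}{\bar k+1}\le\frac12.$$

For a trajectory $O=\{e_1,\dots,e_H\}$ and $O'\subseteq O$, submodularity gives

$$f(O')\ge\sum_{h:\,e_h\in O'}f_{\{e_1,\dots,e_{h-1}\}}(\{e_h\}).$$

A thinning that keeps each pair with probability at least $1/2$ thus keeps at least half the value in expectation. So every certificate returned to the main algorithm has value at least $\mathrm{OPT}/2$ at the flow of an optimal policy. By Lemma 5, the selected call has $\ell(x)\ge\mathrm{OPT}/(2(1+\eta)^2)$.

All calls made directly by the main algorithm succeed with probability at least $1-Mp\ge0.99$. In that event, $f(\pi)\ge\mathrm{OPT}/(2(1+\eta)^2\alpha_{\bar k})$. By Lemma 4,

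$$\alpha_{\bar k}\le(1+\eta)^{6\bar k}\Big(1+\bar k\big((D+1)\lceil\ln(2/\delta)\rceil+2\big)\Big)=O(C\log^2(2C)).$$

To impose linear constraints, intersect $\mathcal F(I_0)$ with them in the main algorithm. The proof is unchanged, since each returned policy has exactly the queried flow.

**Conditional sampling.** We show by induction on the recursion how to sample the run of a returned policy up to a pair $e$, conditioned on playing $e$. For a Markov policy, sample the chain backwards.

For $\pi_z$, we first sample $Z_j$. It is empty if $v_j=v$. Otherwise:

1. Choose a preceding subtask $j'$ with $v_j\notin X^{j'}$ and its last pair $e'$, with probability proportional to $z_{j'}(e')\,\mathcal P(v_j\mid e')$.
2. Sample $Z_{j'}$ in the same way, and call the planner on $(I_{j'},x_{j'},g_{Z_{j'}})$.
3. Append to $Z_{j'}$ a run of the returned policy up to $e'$, conditioned on playing $e'$.

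Once $j'$ starts, the pair $e'$ has probability $x_{j'}(e')$ whatever the past and the planner's coins. Conditioning on $e'$ therefore biases neither, and the sample has the correct law. To condition $\pi_z$ on a pair $e$, choose $j'$ with probability $z_{j'}(e)/x(e)$ and perform steps 2 and 3 with $e'=e$. Each sample uses at most $H$ planner calls and $H$ conditional samples from the next depth of the recursion.

**Running time.** The recursion has depth $2\bar k=O(C)$. Planning, executing or sampling at one depth requires $\mathrm{poly}(N)$ such operations at the next depth. It also solves $\mathrm{poly}(N)$ linear and strictly convex quadratic programs, each with $\mathrm{poly}(N)$ variables and constraints. These take time polynomial in their bit length (Kozlov et al., 1980). Every objective has the form $f_Z$ and is evaluated with two oracle queries.

It remains to bound bit lengths. Once the splitting is fixed, the feasible region of the dual program behind (3) does not depend on $x$. By Cramer's rule, we can choose an optimal $\ell$ whose bit length is at most $\mathrm{poly}(N)$ times that of the $L_n$. So the bit length of certificates grows by a factor $\mathrm{poly}(N)$ per depth going up the recursion, independently of the flows, and is $N^{O(C)}$.

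In Lemma 5, each $y_n$ solves a linear system whose data come from $\mathcal Q$, the answers and the thresholds $\tau_n$. So the bit length of the queried flows grows by a factor $\mathrm{poly}(N)$ per depth going down, apart from the contribution of the certificates. It too is $N^{O(C)}$, and the total time is $N^{O(C)}$. ∎

### A.8 Proof of Theorem 2

Replace $\nu$ by the constant function $1$ and $C$ by $w$. Outside Lemma 3, the proofs use only $x(u)\le\nu(u)$ and $\nu(\mathcal S_h)\le C$, which still hold. It suffices to prove Lemma 3 with $K_i=2^i$.

We build a pool that serves every pivot. Set $Z_v=\emptyset$ and process the pivots in order of level. For a pivot $u$, choose a preceding subtask $u'$ and its last pair as in step 1 of Section A.7. Using the set $Z_{u'}$ already constructed, call the planner and sample that piece $B_u$ conditioned on its last pair. Set $Z_u=Z_{u'}\cup B_u$. The choice of $u'$ and of its last pair is independent of the earlier samples. By induction, each $Z_u$ therefore has the law of the past of $\pi_z$ given a visit to $u$.

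Let $U=\bigcup_uB_u$, which contains every $Z_u$, and let $\gamma_u=\mathbb E[g_{Z_{u'}}(B_u)]$. Submodularity gives $\mathbb E[g(U)]\le\sum_u\gamma_u$. Each piece of a run immediately precedes at most one pivot, so $\sum_ux(u)\gamma_u\le g(\pi_z)$. Since $x(u)\ge2^{-i}$ for all pivots, $\mathbb E[g(U)]\le2^ig(\pi_z)$.

The rest of Section A.3 applies unchanged. We obtain $\alpha_{\bar k}=O(\bar kD)=O(w\log(2w))$. ∎

### A.9 Proof of Theorem 3

**The MDP.** Take a rooted tree of depth $2k$. Internal nodes at even depth have $m$ children, and nodes at odd depth have $12k$ children. Number its $H$ leaves from left to right. Let $d(a,b)$ be the depth of the lowest common ancestor of leaves $a\ne b$. Call a set of leaves *legal* if $d(a,b)$ is even for all distinct $a,b$ in it. Equivalently, the set uses at most one child of each odd-depth node. For $a<b<c$ we have $d(a,c)=\min\{d(a,b),d(b,c)\}$, so it suffices to check consecutive members of the set.

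The state at level $h$ is a number $j\in\{0,\dots,2k-1\}$, initially $0$. The actions are *take* and *skip*. Taking collects leaf $h$ if $j$ is even, and nothing is collected in any other case. The next state is $d(h,h+1)$ if leaf $h$ was collected, and $\min\{j,d(h,h+1)\}$ otherwise. Thus the state equals $d(a,h)$ for the last collected leaf $a$, or $0$ if there is none. The sets that trajectories can collect are exactly the legal sets.

An objective on leaves induces an objective on state-action pairs, by mapping each pair to the leaf it collects, if any.

**The objective.** Let $\theta=1/(2k)$ and $\rho(t)=\max\{0,1-t/2\}^2$. For $a\in[0,1]$ and $b\ge0$, define

$$\Psi(a,b)=\begin{cases}1-\rho(a+b),&a\le\theta,\\ 1-(1+\theta-a)\,\rho(\theta+b),&a\ge\theta.\end{cases}$$

This function is continuous, takes values in $[0,1]$, and vanishes at the origin. Its right partial derivatives are nonnegative and nonincreasing in both arguments. Across the line $a=\theta$, this follows from $-\rho'\ge\rho$. Also, $\Psi(a,0)\ge a-\theta$.

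Each odd-depth node marks one of its children, uniformly and independently. For a leaf $u$, let $f_u(T)=1$ if $u\in T$ and $0$ otherwise. For an internal node $u$ of even depth, let $f_u(T)=\Psi(a,b)$, where

$$a=\frac1m\sum_{\text{marked grandchildren }u'}f_{u'}(T),\qquad b=\frac1m\sum_{\text{unmarked grandchildren }u'}f_{u'}(T).$$

Let $f$ be the function at the root. Each $f_u$ is an objective, by induction. Indeed, adding a leaf increases just one of $a$ and $b$, by an amount that is nonincreasing in $T$, from a point $(a,b)$ that is nondecreasing in $T$.

The leaves reached by always choosing the marked child form a legal set. Its value is at least $1-k\theta=1/2$.

**A symmetric objective.** Define $\bar f_u$ by the same recursion with $1-\rho(a+b)$ in place of $\Psi(a,b)$. It does not depend on the marks. On a legal set, each odd-depth node has at most one child of nonzero value. The value at a node of height $2j$ is therefore at most $\gamma_j$, where $\gamma_0=1$ and $\gamma_{j+1}=\gamma_j-\gamma_j^2/4$. Since $1/\gamma_{j+1}\ge1/\gamma_j+1/4$, every legal set $T$ has $\bar f(T)\le4/(k+4)$.

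**Indistinguishability.** Fix any set $T$ of leaves and an internal node of even depth. Form $a$ and $b$ from the values $\bar f_{u'}(T)$ of its grandchildren, so that $a+b$ is deterministic.

If $a+b\ge3$, then $b\ge2$ and $\Psi(a,b)=1-\rho(a+b)=1$. Otherwise, $a$ is an average of $m$ independent variables in $[0,1]$, and its mean is $(a+b)/(12k)\le\theta/2$. By Hoeffding's inequality, $a\le\theta$ except with probability $e^{-m/(8k^2)}$. In that case again $\Psi(a,b)=1-\rho(a+b)$.

There are at most $H$ such nodes. A union bound and induction up the tree give

$$\Pr[f(T)\ne\bar f(T)]\le He^{-m/(8k^2)}.$$

Fix the algorithm's coins and run it with oracle $\bar f$. This determines at most $Q$ queries and one collected legal set, all independent of the marks. Except with probability $(Q+1)He^{-m/(8k^2)}$, the functions $f$ and $\bar f$ agree on all these sets. The algorithm then behaves identically with oracle $f$ and obtains at most $4/(k+4)$. Since $f\le1$, averaging over the coins completes the proof. ∎
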